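\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}\newcommand{\V}{\mathcal V}\newcommand{\cN}{\mathcal N}
\newcommand{\F}{\mathcal F}\newcommand{\En}{\mathcal E}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}\newcommand{\q}{\mathbf q}\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}\newcommand{\w}{\mathbf w}\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bn}{\mathbf n}
\newcommand{\bX}{\mathbf X}\newcommand{\bE}{\mathbf E}\newcommand{\bV}{\mathbf V}
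\newcommand{\bL}{\mathbf L}\newcommand{\bS}{\mathbf S}\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}\newcommand{\bP}{\mathbf P}\newcommand{\bA}{\mathbf A}
\newcommand{\bze}{\boldsymbol\zeta}\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bta}{\boldsymbol\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax rates for geodesic distances under high-dimensional noise,\\ with response prediction for latent structure network time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how accurately the geodesic distances between $N$ latent points on an unknown manifold in $\R^D$ can be estimated when every point is observed with noise. The manifold is closed and of dimension $m$, or is an arc. Its reach is bounded below, its geodesic diameter is bounded above, and the points are evenly spread on it. For independent sub-Gaussian noise of level $\sigma$, $D\ge m+2$ and a sufficiently large regularity constant, the minimax error is, up to a factor $\log N$, the smaller of $1$ and
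\[
\sigma+\sigma^2\sqrt{D/N}+\big(\sigma^2\sqrt D/N\big)^{4/(2m+7)}+(\log N/N)^{2/m}.
\]
The estimator runs in polynomial time for fixed $m$ and needs no knowledge of the noise. We obtain matching bounds for $N$ dense low-rank time series, each of $M\le n^2$ networks on $n$ nodes with independent edges, whose probability matrices lie on such a manifold in Frobenius norm. For responses linear in arc length on a curve of fixed small scale, about $n^{3/4}M^{1/8}$ series are necessary and sufficient, up to logarithms, to approximate the oracle prediction to the best attainable order.
\end{abstract}

\section{Introduction}
Latent position models are a standard basis for inference on random graphs \citep{athreya}. They extend to multilayer graphs \citep{jones} and to time series of multilayer graphs, for which \citet{baum} introduced the doubly unfolded adjacency spectral embedding (DUASE). With these tools an entire time series of networks becomes one noisy point in a space of high dimension.

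If a collection of such points has low-dimensional structure, unlabeled series can help to predict a response. \citet{source} assume that the two-to-infinity distances between population embeddings are exactly the distances between some scalars. They recover the scalars by raw stress embedding, and show that the resulting prediction approaches that of an oracle who knows them. They ask for the rate of convergence, and thereby for the number of auxiliary series that a given accuracy requires. Their motivating hypothesis is that the series lie on a manifold. On a curved manifold the relevant distances are geodesic, and unlabeled series are needed to trace the paths along which they are measured. The underlying question is therefore a basic one in manifold learning: how well can geodesic distances be learned when the dimension of the noise grows?

Without noise, the theory began with Isomap \citep{isomap,bernstein}. \citet{chau} proved that the optimal error on a $C^2$ manifold is the square of the covering radius of the sample, and \citet{abl} treated smoother manifolds. \citet{genovese} study estimation of the manifold itself under noise in fixed dimension. For high-dimensional noise there are convergence results for kernel matrices, Euclidean distances and related geometric quantities \citep{karoui,landa,whiteley}, and \citet{trosset} prove convergence of manifold-based inference on random dot product graphs. Another line of work starts from independent noisy measurements of the geodesic distances themselves \citep{filn,fmr,hjm}. We know of no matching bounds for geodesic distances that account jointly for sample size, noise level and ambient dimension.

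In this paper, we prove such bounds up to one logarithmic factor. They cover evenly spread points on closed manifolds and arcs with reach bounded below and diameter bounded above, under independent sub-Gaussian noise. The lower bound needs $D\ge m+2$ and a large enough regularity constant. Of the four terms in the rate, $\sigma$ is the cost of locating one point, $\sigma^2\sqrt{D/N}$ is familiar from high-dimensional clustering \citep{ndaoud}, and $(\log N/N)^{2/m}$ is the noiseless rate. The remaining term,
\[
\big(\sigma^2\sqrt D/N\big)^{4/(2m+7)},
\]
is the cost of detecting fine wrinkles in a thin tube around a geodesic. It is negligible for bounded $D$, and it dominates for every $m$ when, for example, $\sigma^2\sqrt D=1$ and $D\ge N^2$. The main difficulty in attaining it is that a search over exponentially many paths favors those with negative errors. We show that, at the optimal bandwidth, the search gains no more than the order of the error along one fixed path. We then transfer both bounds to dense low-rank network time series. This answers the question of \citet{source} for curved latent structure, with the Frobenius norm in place of their two-to-infinity norm.

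Several ingredients are borrowed. Inner products across independent samples are the classical device for quadratic functionals, and for $m=1$ our exponent $4/9$ is that for estimating $\int (f')^2$ when $f$ has two derivatives \citep{bickel}. We also use local convex hulls \citep{divol}, discrete geodesics \citep{rumpf}, the bandwidth selection of \citet{lepski} and the second moment method \citep{ingster}. Our bound over all paths resembles the averaging estimates of \citet{davie} for differential equations.

The remainder is arranged as follows. \textit{Section~\ref{sec:def}} fixes terminology, \textit{Section~\ref{sec:model}} gives the model and algorithms, and \textit{Section~\ref{sec:results}} states the results. \textit{Section~\ref{sec:disc}} discusses their limits. All proofs are in \textit{Appendix~\ref{sec:app}}.

\section{Important definitions, notations and terminologies}\label{sec:def}
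We write $[N]=\{1,\dots,N\}$, assume $N\ge3$ and put $\ell=\log N$. Vectors and matrices are in bold. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $m,\Lambda$ below, and for networks also on the rank $d$. They never depend on $D$.

\subsection{Multilayer graphs and DUASE}
We observe $N$ time series of $M$ directed graphs on a common set of $n$ nodes, with loops allowed. Graph $l$ of series $k$ has adjacency matrix $\bA^{(k,l)}$ with mean $\bP^{(k,l)}$, and all edges are independent. Put $\bA^{(k)}=[\bA^{(k,1)}|\cdots|\bA^{(k,M)}]\in\R^{n\times nM}$ and define $\bP^{(k)}$ likewise. Stacking these over $k$ gives the doubly unfolded matrices $\boldsymbol{\mathcal A}$ and $\boldsymbol{\mathcal P}$. If $\hat{\mathbf W}$ holds the top $d$ right singular vectors of $\boldsymbol{\mathcal A}$, then $\bA^{(k)}\hat{\mathbf W}\in\R^{n\times d}$ is the left DUASE of series $k$, up to a rescaling of its columns.

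\subsection{Manifolds and noise}
The \emph{reach} of a compact set $\M\subset\R^D$ is the supremum of those $r$ for which every point $\z$ within distance $r$ of $\M$ has a unique nearest point $\pi(\z)\in\M$ \citep{federer}. For a manifold, $T_\p$ denotes the tangent space at $\p$, and $\Delta(\p,\q)$ is the length of a shortest path in $\M$ from $\p$ to $\q$.

\begin{definition}[Regular configuration]\label{def:reg}
A set $\M\subset\R^D$ and points $\x_1,\dots,\x_N\in\M$ form an $(m,\Lambda)$-regular configuration, where $\Lambda\ge1$, if the following hold.
\begin{enumerate}
\item[(i)] $\M$ is a smooth compact connected $m$-dimensional submanifold without boundary, or $m=1$ and $\M$ is a smooth arc of length at least $1$. Its reach is at least $1$ and its geodesic diameter is at most $\Lambda$.
\item[(ii)] For all $\p\in\M$ and $\Lambda(\ell/N)^{1/m}\le r\le1$,
\[
\Lambda^{-1}Nr^m\le\#\{k:\|\x_k-\p\|\le r\}\le\Lambda Nr^m .
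\]
\end{enumerate}
\end{definition}
The bound on the reach fixes the unit of length, and no bound on higher derivatives is assumed. For $\Lambda$ large enough, (ii) holds with probability tending to one for an independent sample from a density bounded above and below.

\begin{definition}[Sub-Gaussian vector]
A random vector $\e$ is $\sigma$-sub-Gaussian if $\E\exp\ip{\bv}{\e}\le\exp(\sigma^2\|\bv\|^2/2)$ for all $\bv$.
\end{definition}

\section{Model and Methodology}\label{sec:model}
In the general model we observe
\begin{equation}\label{eq:model}
\hat\x_k=\x_k+\e_k,\qquad k\in[N],
\end{equation}
where the configuration is $(m,\Lambda)$-regular and the $\e_k$ are independent and $\sigma$-sub-Gaussian. Their laws are unknown and may vary with $k$. Their norms, which can be of order $\sigma\sqrt D$, may far exceed the diameter of $\M$. The goal is to estimate $\Delta_{k,k'}=\Delta(\x_k,\x_{k'})$.

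The method first computes low-dimensional \emph{pilot} coordinates $\bu_i$, which distort distances by a constant factor. It then regresses the observations locally on the pilots. Given a batch of indices $I_b$, a bandwidth $h$ and a pilot location $\ba$, let $\omega_i$, $i\in I_b$, be proportional to $(1-\|\bu_i-\ba\|/h)_+$ with sum one. Put
\[
\bar\bu=\sum_i\omega_i\bu_i,\qquad \z_i=\frac{\bu_i-\bar\bu}{h},\qquad \z=\frac{\ba-\bar\bu}{h},\qquad \bS=\sum_i\omega_i\z_i\z_i^T .
\]
Let $\bS^\sharp$ be $\bS$ with all eigenvalues below $\lambda_1$ raised to $\lambda_1$. The weights
\begin{equation}\label{eq:w}
w^b_i(\ba)=\omega_i\big(1+\z_i^T(\bS^\sharp)^{-1}\z\big)
\end{equation}
sum to one. Two independent regressions give estimates of short squared distances, which are then added along paths. In \textit{Algorithm~\ref{alg:geo}}, the tuning constants $\lambda_0,\lambda_1,C_1$ depend only on $m$ and $\Lambda$.

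\begin{algorithm}[ht]
\caption{GeoDist$(\{\hat\x_i\};k,k';h)$}\label{alg:geo}
\begin{algorithmic}[1]
\State Assign each index other than $k,k'$ independently and uniformly to one of four batches $I_1,\dots,I_4$.
\State For $b=3,4$, let the rows of $\hat\bX_b$ be the observations in $I_b$, centered at their mean and divided by $\sqrt N$. Let $\bV$ hold the right singular vectors of $\hat\bX_3\hat\bX_4^T$ with singular value at least $\lambda_0$, and let $d_0$ be their number.
\State For $i\in I_1\cup I_2\cup\{k,k'\}$, let $\bu_i$ be $\bV^T\hat\bX_4\hat\x_i$ rounded to the lattice $h^2\mathbb Z^{d_0}$.
\State Let the vertex set $\V$ consist of all convex combinations, with coefficients in $\lceil1/h\rceil^{-1}\mathbb Z$, of at most $m+1$ pilots from $I_1\cup\{k,k'\}$ that are pairwise within $h$. Call $\ba,\ba'\in\V$ \emph{adjacent} if $\|\ba-\ba'\|\le h$.
\State With $\mathbf f^b(\ba)=\sum_{i\in I_b}w^b_i(\ba)\hat\x_i$, put $Q(\ba,\ba')=\ip{\mathbf f^1(\ba)-\mathbf f^1(\ba')}{\mathbf f^2(\ba)-\mathbf f^2(\ba')}$.
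\State Put $J=\max\{1,\lceil C_1\|\bu_k-\bu_{k'}\|/h\rceil\}$. By dynamic programming, compute the minimum $\hat E$ of $\sum_{j=1}^JQ(\ba_{j-1},\ba_j)$ over all sequences of successively adjacent vertices with $\ba_0=\bu_k$ and $\ba_J=\bu_{k'}$.
\State \Return $\hat\Delta_{k,k'}(h)=\sqrt{J\max(\hat E,0)}$. Return $0$ instead if $J>N^2$ or a step is undefined.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm minimizes a sum of squares over a fixed number of steps. If it minimized length, a path could slide its vertices along itself almost for free and collect negative errors. The sum of squares penalizes this sliding.
\end{remark}

The bandwidth is selected from the data, using two further constants $c_0,C_2$. For each $h\ge N^{-1/m}$ of the form $c_02^{-j}$, $j\ge0$, form the interval with center $\hat\Delta_{k,k'}(h)$ and radius $C_2h^2$. Starting from $[0,\Lambda]$, intersect these intervals in decreasing order of $h$, and stop before the intersection becomes empty. The estimate $\hat\Delta_{k,k'}$ is the midpoint of what remains, and $\hat\Delta_{k,k}=0$.

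For networks we make the following assumptions. The known parameter $\kappa\in(0,1]$ is the scale of the manifold, measured by root mean square differences in edge probability.

\begin{assumption}\label{a:man}
The matrices $\x_k=\bP^{(k)}/(\kappa n\sqrt M)$ and a manifold $\M\subset\R^{n\times nM}$ form an $(m,\Lambda)$-regular configuration in Frobenius norm.
\end{assumption}
\begin{assumption}\label{a:rank}
The rows of all matrices in $\M$ lie in one $d$-dimensional subspace, and $\sigma_d(\boldsymbol{\mathcal P})\ge n\sqrt{NM}/\Lambda$.
\end{assumption}
\begin{assumption}\label{a:size}
$M\le n^2$.
\end{assumption}

When $\M$ is an arc, let $t_k$ be the arc length coordinate of $\x_k$. As in \citet{source}, we observe responses $y_k=\alpha+\beta t_k+\epsilon_k$ for $k\in[s]$, with independent $N(0,\sigma_\epsilon^2)$ errors that are independent of the networks. Least squares on the true $t_k$ gives a slope $\hat\beta$ and oracle predictions $\hat y_k$. \textit{Algorithm~\ref{alg:net}} approximates these predictions.

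\begin{algorithm}[ht]
\caption{PredGeoResp$(\{\bA^{(k,l)}\};\{y_k\}_{k\in[s]};d)$}\label{alg:net}
\begin{algorithmic}[1]
\State For each pair $k\ne k'$, set aside every other index independently with probability $1/2$. Compute $\hat{\mathbf W}$ from the series set aside.
\State Apply GeoDist with bandwidth selection to the remaining points $2\bA^{(i)}\hat{\mathbf W}/(\kappa n\sqrt M)$, using a suitably enlarged regularity constant. Let $\hat\Delta_{k,k'}$ be half the result, truncated at $\Lambda$.
\State For an arc, choose $k^*$ maximizing $\hat\Delta_{1,k}$ and put $\hat z_k=\hat\Delta_{k^*,k}$.
\State \Return the predictions $\tilde y_k$ from the least squares line through $(\hat z_i,y_i)_{i\in[s]}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:results}
Define
\begin{equation}\label{eq:R}
R=\sigma+\sigma^2\sqrt{\frac DN}+\Big(\frac{\sigma^2\sqrt D}{N}\Big)^{4/(2m+7)}+\Big(\frac{\ell}{N}\Big)^{2/m}.
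\end{equation}
A bandwidth is \emph{admissible} if $C_0R\ell\le h^2\le c_0^2$, where $C_0$ is a large constant and $c_0$ a small one. The next three propositions concern one run of Algorithm~\ref{alg:geo} in model \eqref{eq:model} with an admissible bandwidth. ``With high probability'' means with probability at least $1-CN^{-20}$.

\begin{proposition}\label{p:pilot}
With high probability, $d_0\lesssim1$ and there is an affine map $\phi(\x)=\bL\x+\mathbf o$, determined by the split and by batches $3$ and $4$, such that:
\begin{enumerate}
\item[(a)] $\|\bL\|\lesssim1$, and $\|\bL(\p-\q)\|\gtrsim\|\p-\q\|$ for all $\p,\q\in\M$;
\item[(b)] every pilot satisfies $\|\bu_i-\phi(\x_i)\|\lesssim h^2$;
\item[(c)] every $\ba\in\V$ has a point $\p_\ba\in\M$ with $\|\ba-\phi(\p_\ba)\|\lesssim h^2$, and every point of a shortest path from $\x_k$ to $\x_{k'}$ is within $O(h^2)$ of some $\p_\ba$.
\end{enumerate}
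\end{proposition}

Thus the pilots locate the points accurately, but in an unknown metric. Let $\F$ be the $\sigma$-field generated by the split, batches $3$ and $4$, and all pilots. Put $\bar\e_i=\hat\x_i-\E[\hat\x_i\mid\F]$ and
\[
\bze^b(\ba)=\sum_{i\in I_b}w_i^b(\ba)\bar\e_i,\qquad \xi(\ba,\ba')=\ip{\bze^1(\ba)-\bze^1(\ba')}{\bze^2(\ba)-\bze^2(\ba')} .
\]

\begin{proposition}\label{p:local}
With high probability there are points $\bnu_\ba=\p_\ba+O(h^2)$ in $\R^D$ such that, for all adjacent vertices,
\[
Q(\ba,\ba')=\|\bnu_\ba-\bnu_{\ba'}\|^2+\xi(\ba,\ba')+O(h^4).
\]
\end{proposition}

The smoothing bias and the terms linear in the noise therefore only displace the vertices slightly. The quadratic term $\xi$ can have order $\sigma^2\sqrt D/(Nh^m)$. Requiring this to be $O(h^4)$ would give the exponent $4/(2m+8)$ in \eqref{eq:R}. An admissible bandwidth only makes it $O(h^{7/2})$, so we need cancellation along paths. For a sequence $\y=(\y_0,\dots,\y_j)$ put
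\[
\En(\y)=\sum_{i=1}^j\|\y_i-\y_{i-1}\|^2,\qquad \Xi(\y)=\sum_{i=1}^j\xi\big(\phi(\y_{i-1}),\phi(\y_i)\big).
\]

\begin{proposition}\label{p:path}
Fix $K\ge1$, and allow $c_0$ and the constants in this statement to depend on $K$. Let $\cN\subset\M$ be an $\F$-measurable set of at most $N^K$ points. With high probability, every sequence $\y_0,\dots,\y_j$ in $\cN$ with $1\le j\le K/h$ and steps of length at most $Kh$ satisfies
\[
\En(\y)+\Xi(\y)\ge\Delta(\y_0,\y_j)^2/j-Ch^3 .
\]
\end{proposition}

In words, a path can collect a large negative error only by paying for it in energy. This leads to the upper bound.

\begin{theorem}\label{t:upper}
In model \eqref{eq:model}, with probability at least $1-N^{-10}$,
\[
\max_{k,k'}|\hat\Delta_{k,k'}-\Delta_{k,k'}|\le C\min\{1,R\log N\}.
\]
The estimator uses only the data, $m$ and $\Lambda$. For fixed $m$, it requires a number of arithmetic operations and singular value decompositions that is polynomial in $N$ and $D$.
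\end{theorem}

No estimator does better by more than the logarithm, even for a single distance and a known noise law.

\begin{theorem}\label{t:lower}
Let $D\ge m+2$, $\Lambda\ge\Lambda_0(m)$ and $\e_k\sim N(\mathbf 0,\sigma^2\mathbf I_D)$ with $\sigma>0$. For every estimator $\tilde\Delta$ there is an $(m,\Lambda)$-regular configuration for which
\[
\mathbb P\big(|\tilde\Delta-\Delta_{1,N}|\ge c\min\{1,R\}\big)\ge1/4 .
\]
\end{theorem}

\begin{remark}\label{r:points}
All distances are estimated consistently if $N\to\infty$, $\sigma\ell\to0$ and $N/(\sigma^4D\ell^2)\to\infty$. The proof of Theorem~\ref{t:lower} also shows that, when $N\le c\sigma^2D$, the minimax mean squared error for the point $\x_1$ is at least $1/2$. There is thus a wide range in which the intrinsic distances can be learned although the observations cannot be denoised.
\end{remark}

For networks, $\sigma$ has order $1/(\kappa n\sqrt M)$ and $D$ has order $n$. Accordingly, define
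\[
R_{\rm net}=\frac1{\kappa n\sqrt M}+\frac{1}{\kappa^2n^{3/2}M\sqrt N}+\big(\kappa^2n^{3/2}MN\big)^{-4/(2m+7)}+\Big(\frac\ell N\Big)^{2/m}.
\]

\begin{theorem}\label{t:net}
Under Assumptions~\ref{a:man}--\ref{a:size}, the estimates of Algorithm~\ref{alg:net} satisfy
\[
\max_{k,k'}|\hat\Delta_{k,k'}-\Delta_{k,k'}|\le C\min\{1,R_{\rm net}\log N\}
\]
with probability at least $1-N^{-5}$. Conversely, let $\Lambda$, $n$ and $1/\kappa$ exceed constants depending on $m$ and $d$, and let $M\le n^2$. Then every estimator of $\Delta_{1,N}$ errs by at least $c\min\{1,R_{\rm net}\}$, with probability at least $1/4$, under some model satisfying the assumptions.
\end{theorem}

The rate of convergence to the oracle prediction follows.

\begin{corollary}\label{c:pred}
Under Assumptions~\ref{a:man}--\ref{a:size}, suppose that $\M$ is an arc, that $t_1,\dots,t_s$ have empirical variance at least $1/\Lambda$, and that $R_{\rm net}\log N\le c$. Let $s_y^2$ be the empirical variance of the responses. With probability at least $1-N^{-5}$,
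\[
\max_{k\in[N]}|\tilde y_k-\hat y_k|\le Cs_yR_{\rm net}\log N .
\]
Conversely, let $\Lambda,n,\kappa$ be as in the second part of Theorem~\ref{t:net} and let $2\le s\le N/4$. Every predictor differs from $\hat y_N$ by at least $c|\hat\beta|R_{\rm net}$, with probability at least $1/4$, under some such model.
\end{corollary}

These bounds give the required number of auxiliary series. Ignoring logarithms, a small distance error $\varepsilon$ is attainable exactly when $\varepsilon\gtrsim1/(\kappa n\sqrt M)$ and
\[
N\gtrsim\varepsilon^{-m/2}+\frac{\varepsilon^{-(2m+7)/4}}{\kappa^2n^{3/2}M}+\frac{\varepsilon^{-2}}{\kappa^4n^3M^2}.
\]
For fixed small $\kappa$, the best attainable order $1/(n\sqrt M)$ is reached at $N\asymp n^{(2m+1)/4}M^{(2m-1)/8}$. For response prediction on a curve this is $n^{3/4}M^{1/8}$.

\section{Discussion}\label{sec:disc}
We have identified the minimax error for geodesic distances on regular configurations up to a factor $\log N$, jointly in the sample size, the noise level and the ambient dimension. For network time series on a curve, the term with exponent $4/9$ decides when further unlabeled series stop helping. The threshold $n^{3/4}M^{1/8}$ falls inside the regime $N,M=o(n)$ of \citet{source}.

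Some questions remain. We have not determined the logarithmic factor. The lower bound $(\log N/N)^{2/m}$ uses a specially placed design, and we do not claim it for independent sampling. Manifolds with boundary of dimension $m\ge2$, sparse graphs and lengths in the two-to-infinity norm are not covered. Finally, the algorithm was designed to establish the rate. The degree of its running time grows with $m$, and we have not evaluated it on simulated or real data.

\appendix
\section{Background justifications and proofs}\label{sec:app}
\subsection{Background facts}
We use three published facts about a set $\M$ of reach at least $1$, for $\p,\q\in\M$.
\begin{enumerate}
\item[(G1)] $\operatorname{dist}(\q-\p,T_\p)\le\|\q-\p\|^2/2$. With the tangent cone in place of $T_\p$, this inequality for all $\p,\q$ is equivalent to reach at least $1$ \citep[Theorem 4.18]{federer}.
\item[(G2)] If $\operatorname{dist}(\z,\M)<1$ and $\p=\pi(\z)$, then $\ip{\z-\p}{\q-\p}\le\|\z-\p\|\|\q-\p\|^2/2$ \citep[Theorem 4.8(7)]{federer}.
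\item[(G3)] If $\|\p-\q\|<2$, then $\Delta(\p,\q)\le2\arcsin(\|\p-\q\|/2)$ \citep[Theorem 1]{blw}. With the diameter bound, this gives $\Delta(\p,\q)\lesssim\|\p-\q\|$ and $\Delta(\p,\q)^2\le\|\p-\q\|^2+C\|\p-\q\|^4$ for all $\p,\q$.
\end{enumerate}
For a regular configuration they have three consequences.
\begin{enumerate}
\item[(G4)] The acceleration of a unit-speed geodesic is normal to $\M$, so by (G1) it has norm at most $1$. Hence, for a unit $\bv\in T_\p$ and $r\le1/2$, some $\q\in\M$ has $\|\q-\p\|\le r$ and $\|\q-\p-r\bv\|\le r^2/2$. On an arc we may have to replace $\bv$ by $-\bv$.
\item[(G5)] A convex combination $\z$ of points $\q_i\in\M$ that are pairwise within $r\le1/2$ lies within $2r^2$ of $\M$. To see this, note that $\|\q_i-\pi(\z)\|\le2r$ and average (G2) over the $\q_i$.
\item[(G6)] For large $N$ and $\delta\le1$, $\M$ has a $\delta$-net of size at most $(2/\delta)^C$. Indeed, Definition~\ref{def:reg}(ii) gives a cover by $C$ balls of radius $1/4$. By (G1), the part of $\M$ in a ball of radius $r\le1/4$ centered on $\M$ is within $r/8$ of an $m$-dimensional disc, so it is covered by $C$ such balls of radius $r/2$.
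\end{enumerate}
Standard facts on nets and sub-Gaussian variables are as in \citet[Chapters 2 and 4]{vershynin}.

\begin{lemma}\label{l:conc}
Let $\e,\e_i,\e_j'$ be independent $\sigma$-sub-Gaussian vectors in $\R^D$, let $\bB$ be a fixed matrix, and let $t\ge1$. Each of (a) and (b) holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(a)] $\|\bB\e\|\lesssim\sigma\|\bB\|\sqrt{\operatorname{rank}\bB+t}$.
\item[(b)] $|\sum_{i,j}\bB_{ij}\ip{\e_i}{\e'_j}|\lesssim\sigma^2(\sqrt{Dt}\,\|\bB\|_F+t\|\bB\|)$.
\item[(c)] Conditionally on an event of probability at least $e^{-t}$, the mean of $\e$ has norm $O(\sigma\sqrt t)$, and $\e$ minus this mean is $C\sigma\sqrt t$-sub-Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use a net of the unit sphere in the range of $\bB$. For (b), replacing first the $\e_i$ and then the $\e_j'$ by $N(\mathbf 0,\sigma^2\mathbf I)$ vectors can only increase the moment generating function. For $|\lambda|\sigma^2\|\bB\|\le1/2$, it is therefore at most
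\[
\prod_j\big(1-\lambda^2\sigma^4\sigma_j(\bB)^2\big)^{-D/2}\le\exp(\lambda^2\sigma^4D\|\bB\|_F^2).
\]
Chernoff's bound gives (b). For (c), every unit $\bv$ satisfies $\E\exp(\ip{\bv}{\e}^2/4\sigma^2)\le2$. The conditional expectation is at most $2e^t\le e^{2t}$. By Jensen's inequality, that of $\exp(\ip{\bv}{\e}^2/8\sigma^2t)$ is at most $e$. Both claims follow.
\end{proof}

A \emph{discrete geodesic} is a sequence $\g_0,\dots,\g_j$ in $\M$ that minimizes $\En$ given its ends and $j$. One exists by compactness, and its consecutive subsequences are again discrete geodesics.

\begin{lemma}\label{l:geo}
Let $\g$ be a discrete geodesic with $j$ steps and $\rho=\Delta(\g_0,\g_j)\le1/8$.
\begin{enumerate}
\item[(a)] Every step has length $O(\rho/j)$, and $\sum_{i_1<i\le i_2}\|\g_i-\g_{i-1}\|\le\Delta(\g_{i_1},\g_{i_2})$ for all $i_1<i_2$.
\item[(b)] If $\y$ is a sequence in $\M$ with $j$ steps and the same ends, then $\En(\y)-\En(\g)\ge\En(\y-\g)/2$.
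\item[(c)] If $\g'$ is another such discrete geodesic with $\g_0'=\g_0$, then $\max_i\|\g_i'-\g_i\|\le2\|\g'_j-\g_j\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparison with equally spaced points on a shortest path gives $\En(\g)\le\rho^2/j$. Applying this to subsequences and using Cauchy--Schwarz gives the second part of (a).

Each interior $\g_i$ is the point of $\M$ nearest to the midpoint of its neighbors. Put $\bn_i=\g_{i-1}-2\g_i+\g_{i+1}$. By (G5), $\|\bn_i\|\le4\|\g_{i+1}-\g_{i-1}\|^2$. Together with (G2), this yields
\begin{equation}\label{eq:n}
\sum_i\|\bn_i\|\le\frac{16\rho^2}{j}\le\frac1{4j},\qquad \ip{\bn_i}{\q-\g_i}\le\tfrac12\|\bn_i\|\|\q-\g_i\|^2\quad(\q\in\M).
\end{equation}
Any two step vectors differ by at most $\sum_i\|\bn_i\|$, and the shortest has length at most $\rho/j$. This proves (a).

For (b), let $\bv=\y-\g$, so that $\|\bv_i\|^2\le j\En(\bv)$. Summation by parts and \eqref{eq:n} give
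\[
\En(\y)-\En(\g)=\En(\bv)-2\sum_i\ip{\bn_i}{\bv_i}\ge\En(\bv)-\sum_i\|\bn_i\|\|\bv_i\|^2\ge\tfrac34\En(\bv).
\]

For (c), let $\bv=\g'-\g$ and $\gamma_i=(\|\bn_i\|+\|\bn_i'\|)/2$. Applying \eqref{eq:n} to both sequences gives $\ip{\bv_i}{\bv_{i-1}-2\bv_i+\bv_{i+1}}\ge-\gamma_i\|\bv_i\|^2$. Therefore
\[
\|\bv_{i-1}\|-2\|\bv_i\|+\|\bv_{i+1}\|\ge-\gamma_i\|\bv_i\|,
\]
which also holds when $\bv_i=\mathbf 0$. The Dirichlet Green function of the negative second difference on $\{0,\dots,j\}$ lies in $[0,j/4]$. Hence $\max_i\|\bv_i\|\le\|\bv_j\|+\frac1{16}\max_i\|\bv_i\|$.
\end{proof}

\subsection{Proofs of the upper bound}
The constants are chosen in the order $\lambda_0,\lambda_1,C_1,C_0,c_0$. No implicit constant depends on $C_0\ge1$ or $c_0$. Admissibility implies that $h\ge N^{-1/m}$, that $N$ is large, and that
\begin{equation}\label{eq:adm}
\big(\sigma+\sigma^2\sqrt{D/N}\big)\ell\le h^2,\qquad \sigma^2\sqrt D\,\ell^2\le h^{7/2}N_h,\qquad\text{where }N_h=Nh^m\ge1 .
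\end{equation}
In particular, $|\V|\le N^C$.

\begin{proof}[Proof of Proposition~\ref{p:pilot}]
Apply Chernoff's bound to the balls of dyadic radius centered at the $\x_i$. With high probability, each batch then has $\asymp Nr^m$ points in every ball centered on $\M$ of radius $r\in[r_*,1]$, where $r_*=C(\ell/N)^{1/m}$. Taking $C_0$ large makes $r_*/h$ as small as we need.

Write $\hat\bX_b=\bX_b+\bE_b$ for the centered signal and noise parts, so that $\|\bX_b\|_F\le\Lambda$. Nets of the unit spheres, sub-Gaussian tails and Lemma~\ref{l:conc}(b) with $t=CN$ give, with high probability,
\[
\|\bE_4\|\lesssim\sigma(1+\sqrt{D/N}),\quad \|\bX_3\bE_4^T\|+\|\bE_3\bX_4^T\|\lesssim\sigma,\quad \|\bE_3\bE_4^T\|\lesssim\sigma^2(1+\sqrt{D/N}).
\]
Thus $\|\hat\bX_3\hat\bX_4^T-\bX_3\bX_4^T\|\le Ch^2\le\lambda_0/2$. Since $\|\bX_3\bX_4^T\|_F\le\Lambda^2$, we get $d_0\le4\Lambda^4/\lambda_0^2$. Put $\bL=\bV^T\bX_4$ and $\mathbf o=\bV^T\bE_4\x_k$.

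(a) Clearly $\|\bL\|\le\Lambda$. Let $\operatorname{osc}(\w)$ be the length of the range of $\ip{\w}{\cdot}$ on $\M$. For each fixed $\eta\in(0,1)$ there is $c(\eta)\in(0,1)$ such that, for small $h$ and $b=3,4$,
\begin{equation}\label{eq:osc}
\|\w\|\le\Lambda\ \text{ and }\ \operatorname{osc}(\w)\ge\eta\quad\Longrightarrow\quad\|\bX_b\w\|\ge c(\eta).
\end{equation}
This holds because the balls of radius $\eta/4\Lambda$ around a maximizer and a minimizer each contain a constant fraction of the batch.

Let $\bv=(\q-\p)/\|\q-\p\|$. If $\|\q-\p\|\ge1$, then $\operatorname{osc}(\bv)\ge1$. Otherwise the projection of $\bv$ on $T_\p$ has norm at least $\sqrt3/2$ by (G1), and (G4) with $r=1/2$ gives $\operatorname{osc}(\bv)\ge\sqrt3/4-1/8>1/4$. In both cases $\|\bX_4\bv\|\ge c_1:=c(1/4)$.

Choose $\lambda_0<c(c_1^2/4)/2$. For a unit $\z$ orthogonal to the columns of $\bV$, the vector $\w=\bX_4^T\z$ has $\|\bX_3\w\|\le2\lambda_0$. By \eqref{eq:osc},
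\[
\|\w\|^2=\ip{\z}{\bX_4\w}\le\operatorname{osc}(\w)<c_1^2/4.
\]
Hence $\|(\mathbf I-\bV\bV^T)\bX_4\|\le c_1/2$ and $\|\bL\bv\|\ge c_1/2$. By taking limits, the same bound holds for unit tangent vectors.

(b) Before rounding, the pilot is
\[
\phi(\x_i)+\bV^T\bE_4(\x_i-\x_k)+\bV^T\hat\bX_4\e_i .
\]
By Lemma~\ref{l:conc}(a), $\|\bE_4(\x_i-\x_k)\|\lesssim\sigma$ for all $i$. The same lemma, applied conditionally on batches $3$ and $4$, bounds the last term by $C\sigma(1+\sigma\sqrt{D/N})\sqrt\ell$. These terms and the rounding error are $O(h^2)$.

(c) By (a) and (b), the latent points that define a vertex are pairwise within $O(h)$. The first claim follows from (G5), since $\phi$ is affine.

For the second claim, let $\p$ be on the path, and suppose first that $\M$ has no boundary. Project the vectors $\x_i-\p$ with $i\in I_1$ and $\|\x_i-\p\|\le5r_*$ onto $T_\p$. For each unit $\bv\in T_\p$, (G4) with $r=4r_*$ shows that one of them has positive inner product with $\bv$. So their convex hull contains the origin. By Carath\'eodory's theorem and (G1), a convex combination of at most $m+1$ of these $\x_i$ is within $O(r_*^2)$ of $\p$. On an arc, $\p$ lies between two consecutive points indexed by $I_1\cup\{k,k'\}$. They are $O(r_*)$ apart along the arc by (G3), and (G4) gives the same conclusion.

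In both cases the corresponding pilots are pairwise within $Cr_*+Ch^2\le h$. Rounding the coefficients moves the combination by $O(hr_*)$, and (a) completes the proof.
\end{proof}

\noindent\textbf{Conditioning on the pilots.}
Given the split and batches $3$ and $4$, each $\bu_i$ is a function of $\e_i$ alone. Only $O(1)$ lattice points lie within $O(h^2)$ of $\phi(\x_i)$. So, with high probability, every pilot takes a value whose conditional probability is at least $N^{-21}$. From now on we condition on $\F$, assuming this event and the conclusions and batch counts of Proposition~\ref{p:pilot}. The weights and vertices are then fixed. By Lemma~\ref{l:conc}(c), $\E[\hat\x_i\mid\F]=\x_i+O(h^2)$, and the $\bar\e_i$ are independent and $C\sigma\sqrt\ell$-sub-Gaussian. By Lemma~\ref{l:conc}(b) and \eqref{eq:adm}, any fixed family of $N^{O(1)}$ matrices $\bB$ satisfies, with high probability,
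\begin{equation}\label{eq:star}
\Big|\sum_{i\in I_1,\,i'\in I_2}\bB_{ii'}\ip{\bar\e_i}{\bar\e_{i'}}\Big|\lesssim h^{7/2}N_h\|\bB\|_F .
\end{equation}

\begin{lemma}\label{l:w}
Let $\ba=\phi(\p)+O(h^2)$ and $\ba'=\phi(\p')+O(h^2)$ with $\p,\p'\in\M$, and let $b\in\{1,2\}$.
\begin{enumerate}
\item[(a)] $|w_i^b(\ba)|\lesssim1/N_h$, and $w_i^b(\ba)=0$ unless $\|\x_i-\p\|\lesssim h$.
\item[(b)] $|w^b_i(\ba)-w^b_i(\ba')|\lesssim\|\ba-\ba'\|/(hN_h)$.
\item[(c)] $\sum_iw^b_i(\ba)\x_i=\p+O(h^2)$.
\end{enumerate}
In particular, the weight vectors satisfy $\|\w^b(\ba)\|\lesssim N_h^{-1/2}$ and $\|\w^b(\ba)-\w^b(\ba')\|\lesssim N_h^{-1/2}\|\ba-\ba'\|/h$.
\end{lemma}
\begin{proof}
The kernel $(1-\|\bu_i-\ba\|/h)_+$ is at least $1/2$ when $\|\x_i-\p\|\le ch$, and it vanishes when $\|\x_i-\p\|\ge Ch$. It thus has $O(N_h)$ nonzero values, and their sum is $\asymp N_h$. On its support $\|\z_i\|\le2$, and also $\|\z\|\le1$. This proves (a).

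For (b) we may assume $\delta=\|\ba-\ba'\|/h\le1$, by (a). Each $\omega_i$ changes by $O(\delta/N_h)$. Consequently $\bar\bu$ changes by $O(\delta h)$, and $\z_i$, $\z$ and $\bS$ change by $O(\delta)$. The map $\bS\mapsto\bS^\sharp$ is the Frobenius projection onto the convex set $\{\bS\succeq\lambda_1\mathbf I\}$, and inversion is Lipschitz on that set. This proves (b).

For (c), let $\boldsymbol\Pi$ be the orthogonal projector onto $\bL T_\p$. By (G1), $\z$ and the $\z_i$ in the support are within $O(h)$ of $\bL T_\p$. So $\bS_0=\boldsymbol\Pi\bS\boldsymbol\Pi$ satisfies $\|\bS-\bS_0\|_F\lesssim h$.

Take a unit vector $\y=\bL\bv$ with $\bv\in T_\p$, so that $\|\bv\|\asymp1$. By (G4) there is $\q\in\M$ with $\|\q-\p\|\le ch/2$ and $|\ip{\y}{\bL(\q-\p)}|\gtrsim h$. For a small constant $c'$, the balls of radius $c'h$ around $\p$ and $\q$ each carry $\omega$-mass $\gtrsim1$, and $\ip{\y}{\z_i}$ differs by $\gtrsim1$ between them. Hence $\y^T\bS\y$ is at least a positive constant, which we take as $\lambda_1$.

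It follows that $\bS_0(\bS_0^\sharp)^{-1}=\boldsymbol\Pi$, and so
\[
\sum_iw_i^b(\ba)\z_i=\bS(\bS^\sharp)^{-1}\z=\boldsymbol\Pi\z+O(h)=\z+O(h).
\]
Equivalently, $\sum_iw_i^b(\ba)\bu_i=\ba+O(h^2)$. Since $\sum_i|w_i^b(\ba)|\lesssim1$, the vector $\sum_iw_i^b(\ba)(\x_i-\p)$ has image $O(h^2)$ under $\bL$. By (G1) it is also within $O(h^2)$ of $T_\p$, on which $\bL$ is bounded below. It is therefore $O(h^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:local}]
By Lemma~\ref{l:w}, $\mathbf f^b(\ba)=\bmu^b(\ba)+\bze^b(\ba)$, where $\bmu^b(\ba)=\p_\ba+O(h^2)$ is fixed and $\bze^b(\ba)$ is $C\sigma\sqrt\ell$-sub-Gaussian. Let $\bta^b(\ba)$ be the projection of $\bze^b(\ba)$ on $T_{\p_\ba}$. By Lemma~\ref{l:conc}(a), with high probability all these projections have norm $O(\sigma\ell)=O(h^2)$.

For adjacent $\ba,\ba'$, (G1) shows that the fixed vector $\bmu^1(\ba)-\bmu^1(\ba')$ has a component of norm $O(h^2)$ orthogonal to $T_{\p_\ba}$. So, with high probability and for all adjacent pairs,
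\[
\ip{\bmu^1(\ba)-\bmu^1(\ba')}{\bze^2(\ba)-\bta^2(\ba)}=O(h^2\sigma\ell)=O(h^4).
\]
The same holds with the vertices or the batches interchanged. Put $\bnu^b=\bmu^b+\bta^b$. Expanding $Q$, and noting that inner products of two $\bta$ terms are $O(h^4)$, we obtain
\[
Q(\ba,\ba')=\ip{\bnu^1(\ba)-\bnu^1(\ba')}{\bnu^2(\ba)-\bnu^2(\ba')}+\xi(\ba,\ba')+O(h^4).
\]
The two vectors in this inner product differ by $O(h^2)$. The inner product is therefore the squared norm of their average, plus $O(h^4)$. Take $\bnu_\ba=(\bnu^1(\ba)+\bnu^2(\ba))/2$.
\end{proof}

Call a sequence $\g$ in $\M$ \emph{taut} if it has $O(1/h)$ steps, each of length $O(h)$, and
\[
\sum_{t_1<t\le t_2}\|\g_t-\g_{t-1}\|\le\Delta(\g_{t_1},\g_{t_2})+O(h)\qquad\text{for all }t_1<t_2 .
\]

\begin{lemma}\label{l:taut}
Fix a family of $N^{O(1)}$ taut sequences. With high probability, all members $\g,\g'$ with equally many steps satisfy
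\[
|\Xi(\g)|\lesssim h^3,\qquad|\Xi(\g)-\Xi(\g')|\lesssim h^2\max_t\|\g_t-\g_t'\| .
\]
\end{lemma}
\begin{proof}
Let $\bC_b(\g)$ be the matrix with rows $\w^b(\phi(\g_t))-\w^b(\phi(\g_{t-1}))$. Then $\Xi(\g)$ is the bilinear form in \eqref{eq:star} with $\bB(\g)=\bC_1(\g)^T\bC_2(\g)$.

By Lemma~\ref{l:w}, the absolute row sums of $\bC_b(\g)$ are $O(1)$. Its $(t,i)$ entry is $O(\|\g_t-\g_{t-1}\|/(hN_h))$, and vanishes unless both ends of step $t$ are within $O(h)$ of $\x_i$. By tautness and (G3), such steps have total length $O(h)$. So the absolute column sums are $O(1/N_h)$, and Schur's test gives $\|\bC_b(\g)\|\lesssim N_h^{-1/2}$.

Let $\delta=\max_t\|\g_t-\g'_t\|$. Summing over the $O(1/h)$ rows gives
\[
\|\bC_b(\g)\|_F\lesssim h^{-1/2}N_h^{-1/2},\qquad\|\bC_b(\g)-\bC_b(\g')\|_F\lesssim\delta h^{-3/2}N_h^{-1/2}.
\]
Hence $\|\bB(\g)\|_F\lesssim h^{-1/2}/N_h$ and $\|\bB(\g)-\bB(\g')\|_F\lesssim\delta h^{-3/2}/N_h$. Now apply \eqref{eq:star}.
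\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:path}]
We straighten the path one step at a time, so that only polynomially many comparisons are needed. By (G3), every step has geodesic length at most $K'h$, where $K'\lesssim K$. Let $j_0=\lfloor1/(10K'h)\rfloor$. For all $j\le j_0$ and $\p,\q\in\cN$ with $\Delta(\p,\q)\le jK'h$, fix a discrete geodesic with $j$ steps from $\p$ to $\q$. Let $W_j(\p,\q)$ be its value of $\En+\Xi$.

Take such $j<j_0$, $\p$ and $\q$, and a point $\q'\in\cN$ with $\Delta(\q,\q')\le K'h$. Let $\g$ be the chosen geodesic from $\p$ to $\q$, extended by $\g_{j+1}=\q'$. Let $\g'$ be the chosen geodesic with $j+1$ steps from $\p$ to $\q'$. By Lemma~\ref{l:geo}(a), the chosen geodesics and their extensions are taut. There are $N^{O(1)}$ of them, so Lemma~\ref{l:taut} applies to all of them at once.

Put $\delta=\|\g_j-\g'_j\|$. The last step of $\g-\g'$ has length $\delta$, so Lemma~\ref{l:geo}(b) gives $\En(\g)-\En(\g')\ge\delta^2/2$. By Lemma~\ref{l:geo}(a) and (G3), $\Delta(\p,\g_j')\le1/8$. We may thus apply Lemma~\ref{l:geo}(c) to the first $j$ steps, and get $\max_t\|\g_t-\g_t'\|\le2\delta$. Therefore
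\[
W_j(\p,\q)+W_1(\q,\q')-W_{j+1}(\p,\q')\ge\delta^2/2-Ch^2\delta\ge-Ch^4 .
\]

By induction, every sequence $\y$ as in the statement with $j\le j_0$ steps satisfies
\[
\En(\y)+\Xi(\y)\ge W_j(\y_0,\y_j)-Cjh^4 .
\]
Let $\g$ now be the chosen geodesic from $\y_0$ to $\y_j$. Its steps are $O(h)$, so Lemma~\ref{l:taut}, (G3) and Cauchy--Schwarz give
\[
W_j(\y_0,\y_j)\ge\sum_t\Delta(\g_{t-1},\g_t)^2-Cjh^4-Ch^3\ge\Delta(\y_0,\y_j)^2/j-Ch^3 .
\]
This proves the claim for $j\le j_0$. Cut a longer sequence into $O(1)$ blocks with $j_i\le j_0$ steps and end-to-end geodesic distances $\rho_i$. Then use $\sum_i\rho_i^2/j_i\ge(\sum_i\rho_i)^2/\sum_ij_i$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix a pair and an admissible $h$, and write $\Delta=\Delta_{k,k'}$. By Proposition~\ref{p:pilot} and (G3),
\[
c\Delta-Ch^2\le\|\bu_k-\bu_{k'}\|\le C\Delta+Ch^2 .
\]
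Thus $\Delta/J\le Ch/C_1+Ch^2$, with $C$ independent of $C_1$. Let $\g_0,\dots,\g_J$ be equally spaced on a shortest path from $\x_k$ to $\x_{k'}$. Choose vertices $\ba_j^*$ with $\p_{\ba_j^*}=\g_j+O(h^2)$, $\ba^*_0=\bu_k$ and $\ba_J^*=\bu_{k'}$. For $C_1$ large they are successively adjacent. With $C_1$ now fixed, $J\lesssim1/h$, and $J\ge2$ implies $Jh\lesssim\Delta$.

By (G6), there is an $h^3$-net $\cN$ of $\M$ of size $N^{O(1)}$ that contains the $\g_j$. By Lemma~\ref{l:w} and \eqref{eq:star}, with high probability
\begin{equation}\label{eq:stab}
|\xi(\ba,\ba')-\xi(\tilde\ba,\tilde\ba')|\lesssim h^{5/2}\big(\|\ba-\tilde\ba\|+\|\ba'-\tilde\ba'\|\big)
\end{equation}
for all arguments in $\V\cup\phi(\cN)$.

\emph{The case $J=1$.} Here $\Delta\lesssim h$. Since $\xi(\ba,\ba)=0$, \eqref{eq:stab} gives $|\xi(\bu_k,\bu_{k'})|\lesssim h^2(\Delta+h^2)$. Proposition~\ref{p:local} and (G3) then give $|\hat E-\Delta^2|\lesssim h^2(\Delta+h^2)$. So $|\hat\Delta_{k,k'}(h)-\Delta|\lesssim h^2$.

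\emph{Upper bound on $\hat E$ for $J\ge2$.} Put $\bv_j=\bnu_{\ba_j^*}-\g_j=O(h^2)$. The first differences of $\g$ are $O(h)$, and its second differences are $O(h^2)$ by (G4). Summation by parts gives
\[
\En(\g+\bv)=\En(\g)+O(h^3)+O(Jh^4)\le\Delta^2/J+Ch^3 .
\]
The sequence $\g$ is taut. By \eqref{eq:stab} and Lemma~\ref{l:taut}, $\sum_j\xi(\ba_{j-1}^*,\ba^*_j)=\Xi(\g)+O(Jh^4)=O(h^3)$. Proposition~\ref{p:local} now gives $\hat E\le\Delta^2/J+Ch^3$.

\emph{Lower bound on $\hat E$ for $J\ge2$.} Take any competing sequence $\ba_0,\dots,\ba_J$. Let $\q_j=\pi(\bnu_{\ba_j})$, and let $\y_j\in\cN$ be within $h^3$ of $\q_j$. Both points are $\p_{\ba_j}+O(h^2)$, so their steps are $O(h)$. By (G2),
\begin{align*}
\|\bnu_{\ba_j}-\bnu_{\ba_{j-1}}\|^2&\ge\|\q_j-\q_{j-1}\|^2-2\ip{\bnu_{\ba_j}-\q_j}{\q_{j-1}-\q_j}-2\ip{\bnu_{\ba_{j-1}}-\q_{j-1}}{\q_j-\q_{j-1}}\\
&\ge\|\y_j-\y_{j-1}\|^2-Ch^4 .
\end{align*}
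Propositions~\ref{p:local} and~\ref{p:path} and \eqref{eq:stab} therefore give
\[
\sum_jQ(\ba_{j-1},\ba_j)\ge\En(\y)+\Xi(\y)-Ch^3\ge\frac{\Delta(\y_0,\y_J)^2}{J}-Ch^3\ge\frac{\Delta^2}{J}-Ch^3 .
\]
The last step uses $\Delta(\y_0,\y_J)=\Delta+O(h^2)$ and $\Delta/J\lesssim h$.

Together, the two bounds give $|J\hat E-\Delta^2|\lesssim Jh^3\lesssim\Delta h^2$. In all cases, then, $|\hat\Delta_{k,k'}(h)-\Delta|\le C_2h^2$ with high probability, which defines $C_2$.

\emph{Bandwidth selection.} If $c_0$ is not admissible, then $R\ell\gtrsim1$ and the trivial bound $\Lambda$ suffices. Otherwise a union bound covers all pairs and all admissible grid values, with probability at least $1-N^{-10}$. The smallest such value $h_*$ satisfies $h_*^2\le4C_0R\ell$. All intervals with $h\ge h_*$ contain $\Delta$, so the output lies in the interval for $h_*$. Its error is at most $2C_2h_*^2$. The operation count follows from $|\V|\le N^{O(m)}$ and $J\le N^2$.
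\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{t:lower}]
For later use we rely on only two properties of the noise. The observations of the $ND$ coordinates are independent, and a coordinate with true value $b$ is observed with a law $\mathsf Q_b$ whose density $L_b=d\mathsf Q_b/d\mathsf Q_0$ satisfies
\begin{equation}\label{eq:lr}
\E_0[L_bL_{b'}]\le\exp(bb'/\sigma^2).
\end{equation}
For Gaussian noise this is an equality. In this proof all constants depend only on $m$, and all true coordinates are $O(D^{-1/2})$.

We construct pairs of priors with $\Delta_{1,N}=1$ under the first and $\Delta_{1,N}\ge1+\varepsilon$ under the second. If the two laws of the data have $\chi^2$-divergence at most $1$, their total variation distance is at most $1/2$. Every estimator then errs by at least $\varepsilon/2$ with probability at least $1/4$ for some configuration.

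For $m\ge2$, fix a smooth convex hypersurface $\M_0\subset\R^{m+1}$ of reach at least $4$ that meets $[-3,3]^{m+1}$ exactly in $[-3,3]^m\times\{0\}$. For $m=1$, take $\M_0=[-3,3]\times\{0\}$. Fix a regular design on $\M_0$ with $\x_1=(1,\mathbf 0)$ and $\x_N=\mathbf 0$. Select $m+2$ disjoint blocks of $D'=\lfloor D/(m+2)\rfloor\asymp D$ coordinates. Embed $\R^{m+1}$ isometrically by sending axis $j$ to a vector $\boldsymbol\theta_j$ with entries $\pm1/\sqrt{D'}$ on block $j$. The modifications below change the regularity constant by at most a bounded factor, and this determines $\Lambda_0(m)$.

\emph{The first two terms of $R$.} Under both priors, give $\boldsymbol\theta_1$ independent uniform signs. Under the second, move $\x_N$ to $(-\varepsilon,\mathbf 0)$, where $\varepsilon\le1$. Only block $1$ is informative, and its coordinates give independent experiments.

In one such coordinate, let $\vartheta$ be the sign, let $U$ be the observations of the first $N-1$ points, and put $\mu=\E[\vartheta\mid U]$. Let $p_\pm$ be the densities of $U$ given $\vartheta=\pm1$, relative to $\mathsf Q_0^{\otimes(N-1)}$. By \eqref{eq:lr},
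\[
\E\mu^2=\E_0\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\E_0(\sqrt{p_+}-\sqrt{p_-})^2\le2\sum_\pm\E_0(p_\pm-1)^2\le4\big(e^{CN/(\sigma^2D)}-1\big).
\]
Since $|\mu|\le1$, we have $\E\mu^2\lesssim\min\{1,N/(\sigma^2D)\}$. Under the first prior the Bayes risk for $\x_1=\boldsymbol\theta_1$ is $1-\E\mu^2$, which proves the claim in Remark~\ref{r:points}.

Put $b=\varepsilon/\sqrt{D'}$ and $v=b^2/\sigma^2$. The likelihood ratio for this coordinate is the average of $L_{-\vartheta b}$ over the law of $\vartheta$ given $U$. By \eqref{eq:lr}, its second moment is at most $\cosh v+\E\mu^2\sinh v$. Multiplying over the block gives, for $v\le1$,
\[
\log(1+\chi^2)\lesssim\frac{\varepsilon^4}{\sigma^4D}+\frac{\varepsilon^2}{\max\{\sigma^2,\sigma^4D/N\}} .
\]
Take $\varepsilon=c\min\{1,\max(\sigma,\sigma^2\sqrt{D/N})\}$. Then $\varepsilon^2\le c^2\sigma^2\sqrt D$, so $v\le1$ and $\chi^2\le1$ for small $c$.

\emph{A wrinkled tube.} Now fix all the $\boldsymbol\theta_j$, and let $1/h\ge2$ be an integer. Let $\psi\ne0$ be smooth with support in $(0,1)$. Let $\chi_0,\chi_1:\R^m\to[0,1]$ be smooth and supported in the open balls of radius $1$ and $2$, with $\chi_0(\mathbf 0)=1$ and $\chi_1=1$ on the unit ball. For $\z=(z_1,\z')\in\R\times\R^m$ define
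\[
F(\z)=\eta h^2\chi_1(\z'/h)\sum_{j=0}^{1/h-1}\psi(z_1/h-j)\,\boldsymbol\vartheta_j ,
\]
where the $\boldsymbol\vartheta_j$ have independent uniform entries $\pm1/\sqrt{D'}$ on block $m+2$. Fix $\eta$ so small that $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1/2$ in operator norm. The first prior is the point mass at $\M_0$. The second takes the graph of $F$ over $\M_0$, with the lifted design.

The graph has reach at least $1$. Indeed, let $\p,\q\in\M_0$, and let $\bv$ be the vector in the tangent cone at $\p$ nearest to $\q-\p$. Then $\|\q-\p-\bv\|\le\|\q-\p\|^2/8$. The lifted secant is therefore within $(2/8+1/4)\|\q-\p\|^2$ of the tangent vector $(\bv,\nabla F(\p)\bv)$, and (G1) applies.

We next show that every path gets longer, including those that leave the tube. Put
\[
\Psi(t)=\int_0^t\sum_j\psi'(u/h-j)^2\,du,\qquad f(\z)=z_1+\gamma h^2\chi_0(\z'/h)\Psi(z_1).
\]
Both $\Psi$ and $\Psi'$ are bounded, and $\Psi(1)=\int(\psi')^2>0$. Where $\|\z'\|<h$, the lift of a vector $(v_1,\bv')$ has squared norm $(1+\eta^2h^2\Psi')v_1^2+\|\bv'\|^2$. There the squared dual norm of $\nabla f$ is
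\[
\frac{(1+\gamma h^2\chi_0\Psi')^2}{1+\eta^2h^2\Psi'}+\gamma^2h^2\Psi^2\|\nabla\chi_0\|^2\le1+C\gamma^2h^2
\]
for all sufficiently small $\gamma$. Elsewhere $f=z_1$, and the dual norm is at most $1$. Integrating along any path from $\x_N$ to $\x_1$ and fixing $\gamma$ small, we get
\[
\Delta_{1,N}\ge\frac{1+\gamma h^2\Psi(1)}{(1+C\gamma^2h^2)^{1/2}}\ge1+ch^2 .
\]

\emph{The last term of $R$.} Let $r_0=(\ell/N)^{1/m}$ and take $h\asymp r_0$. Under both priors, round the first coordinate of each design point in the support of $F$ to $h\mathbb Z$. Then $F$ vanishes on the design and the two laws of the data coincide, as in the noiseless argument of \citet{chau}. This gives $\varepsilon\asymp r_0^2$.

\emph{The third term of $R$.} Keep the original design, and suppose $h\ge r_0$. The $j$-th bump is nonzero at $O(Nh^m)$ design points, so the sum $a_j$ of $\|F(\x_k)\|^2$ over them is $O(Nh^{m+4})$. Let $F'$ be an independent copy of $F$. By \eqref{eq:lr},
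\[
1+\chi^2\le\E\exp\Big(\sigma^{-2}\sum_k\ip{F(\x_k)}{F'(\x_k)}\Big)=\prod_j\cosh\Big(\frac{a_j}{\sigma^2D'}\Big)^{D'}\le\exp\Big(\frac{CN^2h^{2m+7}}{\sigma^4D}\Big).
\]
Choose $h$ within a factor $2$ of $c\min\{1,(\sigma^2\sqrt D/N)^{2/(2m+7)}\}$ with $c$ small. If $h\ge r_0$, then $\chi^2\le1$ and $\varepsilon\asymp h^2$. If $h<r_0$, the previous paragraph already gives a bound of at least this order. The largest of the three bounds is $\gtrsim\min\{1,R\}$.
\end{proof}

\subsection{Proofs for network time series}
\begin{proof}[Proof of Theorem~\ref{t:net}]
For the upper bound we may assume that $n$ and $N$ are large, since otherwise $R_{\rm net}\gtrsim1$ by Assumption~\ref{a:size}. Fix a pair, and let $\boldsymbol{\mathcal A}_0,\boldsymbol{\mathcal P}_0$ be the stacked matrices of the series set aside.

Each $(\bP^{(i)})^T\bP^{(i)}$ acts on the common $d$-dimensional row space and has norm at most $n^2M$. Hoeffding's inequality, applied entrywise in a basis of this space, and Assumption~\ref{a:rank} give $\sigma_d(\boldsymbol{\mathcal P}_0)\gtrsim n\sqrt{NM}$ with high probability. A net argument gives $\|\boldsymbol{\mathcal A}_0-\boldsymbol{\mathcal P}_0\|\lesssim\sqrt{nN}+\sqrt{nM}$. Since $\boldsymbol{\mathcal P}_0$ has rank $d$,
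\[
\|\boldsymbol{\mathcal P}_0(\mathbf I-\hat{\mathbf W}\hat{\mathbf W}^T)\|\le2\|\boldsymbol{\mathcal A}_0-\boldsymbol{\mathcal P}_0\| .
\]
Hence every matrix $\x$ with rows in the common subspace satisfies
\[
(1-\delta)\|\x\|_F^2\le\|\x\hat{\mathbf W}\|_F^2\le\|\x\|_F^2,\qquad\delta\lesssim\frac1{nM}+\frac1{nN}.
\]
We have $1/(nN)\le N^{-2}$ if $N\le n$, and $1/(nN)\le1/(n\sqrt M)$ otherwise. So $\delta\lesssim R_{\rm net}$, and also $\delta\le1/2$.

The linear map $\x\mapsto2\x\hat{\mathbf W}$ thus stretches these matrices by factors in $[\sqrt2,2]$. By (G1), the image of $\M$ has reach at least $1$. Its geodesic distances are $2(1+O(\delta))$ times the original ones. By Chernoff's bound, the remaining points form a regular configuration on it, with a larger constant. Given $\hat{\mathbf W}$, their noise terms are independent, and by Hoeffding's lemma they are $\sigma$-sub-Gaussian in $\R^{nd}$ with $\sigma=1/(\kappa n\sqrt M)$. Apply Theorem~\ref{t:upper} and take a union bound over pairs.

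For the lower bound, let $D=\lfloor n/2\rfloor$. Map $\x\in\R^D$ to the $n\times nM$ matrix whose $i$-th row, for $i\le D$, is constant and equal to $1/2+\kappa\sqrt n\,x_i$. If $d=1$, the other rows are zero. Otherwise, split the columns into $d$ nearly equal groups and the other rows into $d-1$ nearly equal groups. A row of group $j$ equals $1/2$ on column group $j$ and $0$ elsewhere.

After division by $\kappa n\sqrt M$ this map is an isometry, so the configurations in the proof of Theorem~\ref{t:lower} satisfy Assumption~\ref{a:man}. Their coordinates are $O(n^{-1/2})$, so for small $\kappa$ the first $D$ rows have entries in $[1/4,3/4]$. All rows lie in the span of the $d$ group indicators. Each of $d$ fixed independent patterns occurs, up to a factor $\asymp1$, in $\asymp n$ rows. This gives Assumption~\ref{a:rank} for large $\Lambda$.

Finally, coordinate $i$ is observed through $nM$ independent Bernoulli variables, and
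\[
\E_0[L_bL_{b'}]=(1+4\kappa^2nbb')^{nM}\le\exp(4\kappa^2n^2Mbb').
\]
This is \eqref{eq:lr} with $\sigma=1/(2\kappa n\sqrt M)$, so the proof of Theorem~\ref{t:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:pred}]
Let $\varepsilon=CR_{\rm net}\ell$ bound all the distance errors, and orient the arc so that $t_{k^*}\le t_1$. The choice of $k^*$ gives $t_k\ge t_{k^*}-2\varepsilon$ for all $k$. Hence $|\hat z_k-(t_k-t_{k^*})|\le5\varepsilon$. With $\bar t$ and $s_t^2$ the empirical mean and variance of the labeled regressors, the oracle prediction is
\[
\hat y_k=\bar y+\frac1s\sum_{i=1}^s(y_i-\bar y)\frac{(t_i-\bar t)(t_k-\bar t)}{s_t^2}.
\]
It is unchanged by translating or reflecting the $t_i$. They span at most $\Lambda$, and $s_t^2\ge1/\Lambda$. For small $\varepsilon$, replacing them by the $\hat z_i$ therefore changes each fraction by $O(\varepsilon)$. Cauchy--Schwarz gives the upper bound.

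For the lower bound, use the constructions above with $m=1$ and an equally spaced design on $[-3,3]$, adjusted to contain $0$ and $1$. Label the $\lceil s/2\rceil$ leftmost and the $\lfloor s/2\rfloor$ rightmost design points of $[1,3]$. Their variance is bounded below. None of the constructions changes this part of the arc. Measuring arc length from $\x_1$, the responses thus have the same law under both priors, and they are independent of the networks. The total variation distance is still at most $1/2$. For given responses, the values of $\hat y_N$ under the two priors differ by at least $c|\hat\beta|R_{\rm net}$, and the same testing argument applies.
\end{proof}

\end{document}
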